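# Instance-Optimal Best Arm Identification in Multi-Armed Bandits: A Wald–Wolfowitz Theorem for Sequential Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an adaptive rule can be as accurate as the classical *vector at a time* (VT) elimination rule while using far fewer observations, and we prove that it cannot. For Bernoulli arms, a rule that is everywhere at least as accurate as VT needs, on every instance, a universal constant fraction of VT's expected sample size. This holds for any number of arms, any success probabilities and any critical value $k\ge2$, and hence under any prior. We also give a closed formula for the optimal sample size, up to universal constants. For Normal arms we prove the same for a family of elimination boundaries that contains VT and Paulson's procedure. No logarithmic factor and no additive term is lost. For the classical Normal VT rule, the loss as $k\to\infty$ is a factor of at most 2, and this is sharp.

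## 1. Introduction and Formulation

Consider $n\ge2$ arms that produce independent observations from an exponential family, with unknown natural parameters $\theta=(\theta_1,\dots,\theta_n)$. For Bernoulli arms $\theta_i$ is the log odds of success. For Normal arms it is the mean, and the variance is 1. A rule samples arms adaptively, stops after $N$ observations, of which $N_i$ come from arm $i$, and recommends an arm $J$. In the analysis only, we number the arms so that $\theta_1\ge\dots\ge\theta_n$, and we put $\Delta_i=\theta_1-\theta_i$.

In a clinical trial or an online experiment, choosing a much worse option should be much less likely than choosing a slightly worse one. For an increasing unbounded function $\varphi$, let $\mathcal C(\varphi)$ be the class of rules that, on every instance with a unique best arm, stop with probability one and satisfy
$$\mathbb P_\theta(J\ne1)\le\sum_{j=2}^n e^{-\varphi(\Delta_j)}.\tag{1}$$
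Such a rule has an indifference-zone guarantee for every width of the zone, and a computable confidence under every prior. Our benchmark is
$$N^*_\varphi(\theta)=\inf_{\text{rules in }\mathcal C(\varphi)}\mathbb E_\theta[N].$$
The infimum is taken separately for each $\theta$, so the competing rule may be designed for that instance, including its labelling.

Elimination rules go back to Paulson [3] and to the VT procedures of [2], [4], [5]. With critical value $k$, VT satisfies (1) for $\varphi(x)=kx$, and a sharper bound was conjectured in [5] and proved in [6]. Azizi, Ross and Zhang [1] calibrated VT under a prior and found numerically that it compares well with modern algorithms. They describe it as optimal, but give no lower bound for competing rules. With two arms, VT is a sequential probability ratio test, so the Wald–Wolfowitz theorem [8] makes it optimal among equally accurate tests that sample in pairs. We know of no such theorem for more arms.

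Existing theory rather suggests the opposite. Elimination is asymptotically inefficient for a single indifference zone [9], and its usual fixed-confidence bounds carry an extra factor $\log n$ [10], [11]. Moreover, in the two standard formulations no rule is optimal on all instances, even up to a constant.

- At a fixed confidence level, Track-and-Stop is optimal as the error probability tends to zero [12]. The non-asymptotic optimum was recently determined up to constants [13], [14]. A single rule attains it only up to an additive iterated-logarithm term, which cannot be removed [15].
- With a fixed budget, every rule loses a factor of order $\log n$ in the error exponent on some instance [16], [17]; see also [18].

We show that under (1) an instance-optimal rule exists, and that plain elimination is one. Section 2 treats Bernoulli arms. There, both VT's expected sample size and the benchmark are within universal constants of
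$$\sum_{i=2}^n\frac{k}{\bar p-p_i},\qquad\text{where}\quad \Big(\frac{\bar p}{1-\bar p}\Big)^k=e^4\sum_{j=1}^n\Big(\frac{p_j}{1-p_j}\Big)^k .$$
In other words, the total cost is as if every arm were racing one fictitious arm that pools the weight of all $n$ arms. Section 3 treats Normal arms and every $\varphi$ whose growth lies between a positive power and a square. Section 4 gives examples and the sharp asymptotic constant.

The lower bounds use the standard change of measure [21]. Most of the work is in the upper bounds. They must show that a crowd of similar arms speeds up elimination as much as any rule could, although the arms also eliminate one another. We borrow the device of relabelling arms at random from [5], [22], and the log-sum-exp potential from the analysis of exponential weights.

We use the following conventions. Let $S_i(t)$ be the sum of the first $t$ observations of arm $i$, imagined to continue after the arm is eliminated. An arm not yet eliminated is *alive*. For an elimination rule, let $\tau_i$ count the rounds in which arm $i$ is sampled together with an arm of smaller index. Every round samples at least two arms, so
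$$N\le2\sum_{i=2}^n\tau_i.\tag{2}$$
Let $\mathrm{KL}(\theta_i,u)$ be the Kullback–Leibler divergence between the observation laws with parameters $\theta_i$ and $u$.

**Lemma 1.** *Suppose a rule in $\mathcal C(\varphi)$ has $\mathbb E_\theta[N]<\infty$ and $\mathbb P_\theta(J=i)\le1/2$. Then $\mathbb E_\theta[N_i]\ge1/2$, and for every $u>\theta_1$,*
$$\mathbb E_\theta[N_i]\,\mathrm{KL}(\theta_i,u)\ge-\tfrac12\log\sum_{j=1}^ne^{-\varphi(u-\theta_j)}-\log2 .$$

*Proof.* By [21, Lemma 1], $\sum_j\mathbb E_\theta[N_j]\mathrm{KL}(\theta_j,\theta'_j)$ is at least the binary divergence between $\mathbb P_\theta(E)$ and $\mathbb P_{\theta'}(E)$, for any event $E$ determined at stopping. Hence
$$\sum_j\mathbb E_\theta[N_j]\,\mathrm{KL}(\theta_j,\theta'_j)\ge\mathbb P_\theta(E)\log\frac1{\mathbb P_{\theta'}(E)}-\log2.\tag{3}$$
Obtain $\theta'$ by changing $\theta_i$ to $u$, take $E=\{J\ne i\}$, and apply (1) at $\theta'$. This gives the displayed bound.

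The event $\{N_i=0,J\ne i\}$ has the same probability under $\theta$ and $\theta'$. Letting $u\to\infty$ shows that this probability is zero, so $\mathbb P_\theta(N_i\ge1)\ge1/2$. ∎

At most one arm has $\mathbb P_\theta(J=i)>1/2$. Thus, if Lemma 1 gives bounds $b_1\ge\dots\ge b_n\ge0$ on the $\mathbb E_\theta[N_i]$, then $N^*_\varphi(\theta)\ge\sum_{i\ge2}b_i$.

## 2. VT Rule, Bernoulli Case

Let $\mu(u)=e^u/(1+e^u)$ and $p_i=\mu(\theta_i)$. Fix an integer $k\ge2$, and take $\varphi(x)=kx$ throughout this section.

> **Algorithm 1 (VT).** Start with all arms alive. In each round, sample every alive arm once, then eliminate those that have $k$ fewer successes than the alive leader. When one arm is left, recommend it.

Arm 1 can be eliminated only if some $S_j-S_1$ reaches $k$. The process $e^{\Delta_j(S_j(t)-S_1(t))}$ is a martingale with mean 1, so VT belongs to $\mathcal C(\varphi)$.

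Give arm $i$ the weight $z_i=e^{k\theta_i}$. For a set $A$ of arms and $i\in A$, define
$$W(A)=\sum_{j\in A}z_j,\qquad\lambda(A)=\frac{4+\log W(A)}k,\qquad h_i(A)=\frac k{\mu(\lambda(A))-p_i}.$$
When $A$ contains all arms we write $W$, $\lambda$ and $h_i$, and we put
$$\bar p=\mu(\lambda),\qquad H_k(\theta)=\sum_{i=2}^nh_i .$$
We often use the identities
$$\mu(u+d)-\mu(u)=\mu(u+d)\,(1-\mu(u))\,(1-e^{-d})=\mu(u)\,(1-\mu(u+d))\,(e^d-1).\tag{4}$$

**Lemma 2.** $N^*_\varphi(\theta)\ge H_k(\theta)/44$.

*Proof.* Lemma 1 with $u=\lambda+s$ gives $\mathbb E_\theta[N_i]\,\mathrm{KL}(\theta_i,\lambda+s)\ge ks/2$. Here $\mathrm{KL}(\theta_i,u)=\int_{\theta_i}^u(\mu(x)-p_i)\,dx$. Put $d=\lambda-\theta_i$.

If $d\le1$ or $\bar p\ge1/2$, take $s=d$. Then $\mu(\lambda+d)\le e\bar p$, so by (4) the divergence is at most
$$2d\cdot e\bar p\,(1-p_i)(1-e^{-2d})\le4ed\,(\bar p-p_i).$$
Otherwise take $s=1$. The divergence is at most $\log(1+e^{\lambda+1})\le2e\bar p$, and (4) gives $\bar p\le4(\bar p-p_i)$.

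In both cases $\mathbb E_\theta[N_i]\ge h_i/(16e)$, and $h_i$ is nonincreasing in $i$. ∎

### 2.1 Analysis of VT

Eliminations reduce $W(A)$ and so slow the race down. The next lemma limits this effect. Let $A_t$ be the alive set after round $t$, and let $\pi_A$ be the distribution on $A$ proportional to the weights. When $f$ is the indicator of the non-best arms, the lemma gives the bound of [6]. Levin and Leu study inequalities of this kind for general monotone events in [7]. We include a direct proof.

**Lemma 3.** *If $f_1\le\dots\le f_n$, then $\pi_{A_t}(f)=\sum_{i\in A_t}z_if_i/W(A_t)$ is a supermartingale with respect to the sequence of alive sets.*

*Proof.* Assign the arms to $n$ positions by a uniformly random permutation. An observer sees the observations by position, and learns the identity of an arm when it is eliminated. Simultaneous eliminations are revealed one at a time. Alive arms have equal sample sizes. So, given the observer's information, an assignment of the alive set $A$ to the alive positions has probability proportional to $\exp(\sum_{i\in A}\theta_ix_i)$, where $x_i$ is the success count of the position given to $i$.

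Consider a position about to be eliminated, and a leading position. Their counts differ by exactly $k$, and all other alive counts lie between them. Let $P(i,j)$ be the conditional probability that $i$ is the leader and $j$ is the eliminated arm. Swapping the two shows that $P(i,j)z_j$ is symmetric in $i$ and $j$.

Now fix $j$, and let $i<l$ be two other alive arms. Swapping a leading $i$ with $l$ multiplies the probability of an assignment by $e^{-(\theta_i-\theta_l)s}$ for some $0\le s\le k$, hence by at least $z_l/z_i$. So $P(i,j)/z_i$ is nondecreasing in $i$. It follows that $\pi_{A\setminus j}(f)$ is at most the conditional mean of $f$ at the leader, given that $j$ is eliminated.

Eliminating $j$ changes $\pi_A(f)$ by $z_j\big(\pi_{A\setminus j}(f)-f_j\big)/W(A)$. The expected change is therefore at most
$$\frac1{W(A)}\sum_{i\ne j}P(i,j)\,z_j\,(f_i-f_j)=0 .\qquad∎$$

The second ingredient is proved in the appendix.

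**Lemma 4.** *There is a universal constant $K$ with the following property. Suppose the alive set after some round is $A$, and $i\in A$ is not its smallest index. Given the past, with probability at least $1/32$, within the next $Kh_i(A)$ rounds either $i$ is eliminated or the alive weight falls to at most $\frac{31}{32}W(A)$.*

**Theorem 1.** *There is a universal constant $C$ such that, for all $n\ge2$, $k\ge2$ and $p_1,\dots,p_n\in(0,1)$,*
$$\frac{H_k(\theta)}{44}\le N^*_\varphi(\theta)\le\mathbb E_\theta[N^{\rm VT}]\le C\,H_k(\theta).$$

*Proof.* Only the last inequality remains. By (4), when $d=y-u\ge4/k$, both partial derivatives of $\log(\mu(y)-\mu(u))$ are at most
$$\frac1{1-e^{-d}}\le1+\frac1d\le\frac{3k}4$$
in absolute value. Consequently $h_i/z_i$ is nondecreasing in $i$, and
$$h_i(A)\le h_i\,\big(W/W(A)\big)^{3/4}\qquad(i\in A).\tag{5}$$

Let $\rho=31/32$. For $r\ge0$, let $t_r$ be the first $t\ge0$ with $W(A_t)\le\rho^rW$. Apply Lemma 3 with $f_1=0$ and $f_i=h_i/z_i$ for $i\ge2$. Optional stopping of this nonnegative supermartingale gives
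$$\sum_{i\ge2}h_i\,\mathbb P(t_r<\infty,\ i\in A_{t_r})\le\rho^rH_k(\theta).\tag{6}$$

Say that a round has level $r$ if it starts with alive weight in $(\rho^{r+1}W,\rho^rW]$. Rounds of level $r$ contribute to $\tau_i$ only on the event in (6). Either outcome in Lemma 4 ends this contribution. Applying Lemma 4 repeatedly and using (5), the conditional mean of the contribution is at most $32Kh_i\rho^{-3(r+1)/4}$. By (2) and (6),
$$\mathbb E_\theta[N^{\rm VT}]\le64K\,H_k(\theta)\sum_{r\ge0}\rho^{(r-3)/4}.\qquad∎$$

**Corollary 1.** *Suppose a rule stops with probability one and selects the best arm with at least VT's probability whenever the best arm is unique. Then its expected sample size is at least $1/(44C)$ times that of VT, on every instance and hence under every prior on $(p_1,\dots,p_n)$.*

*Proof.* Such a rule belongs to $\mathcal C(\varphi)$. ∎

**Remark 1.** VT is optimal in the same sense for the expected number of failures, $\sum_i(1-p_i)\mathbb E_\theta[N_i]$. The costs $1-p_i$ are nondecreasing in $i$, so (2) and (6) hold with these costs inserted. By (4), $(1-p_i)h_i$ is nonincreasing in $i$, so Lemma 2 also carries over.

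## 3. The Normal Case

Fix $a\in(0,1]$. Call $\varphi:(0,\infty)\to(0,\infty)$ *$a$-regular* if
$$L^a\varphi(x)\le\varphi(Lx)\le L^2\varphi(x)\qquad(x>0,\ L\ge1).$$
Such a function is continuous and increases strictly from $\varphi(0):=0$ to infinity. Define
$$T(x)=\frac{\varphi(x)}{x^2},\qquad g(t)=t\cdot\inf\{x>0:T(x)\le t\},$$
with $\inf\emptyset=\infty$. The function $T$ is nonincreasing.

> **Algorithm 2 (VT($\varphi$)).** In round $t$, sample every alive arm once. Then eliminate each alive arm, other than the leader, whose sum trails the leader's by at least $g(t)$. When one arm is left, recommend it.

The choice $\varphi(x)=kx$ gives the classical rule, with $g\equiv k$. The choice $\varphi(x)=kx^2/(x+b)$ gives Paulson's boundary $g(t)=(k-bt)^+$. Both are 1-regular. The powers $\varphi(x)=kx^s$ with $0<s\le2$ range from nearly a fixed confidence level to the error rate of a fixed sample size.

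Put $\varepsilon_i=\varphi^{-1}(\log2i)$ and
$$H_\varphi(\theta)=\sum_{i=2}^n\Big(1+T\big(\max(\Delta_i,\varepsilon_i)\big)\Big).$$
In this section, $c$, $C$ and the constants in $\asymp$ depend only on $a$.

### 3.1 Preliminaries

For $x\le y$, regularity gives
$$T(x)\le(y/x)^{2-a}\,T(y)\le\big(\varphi(y)/\varphi(x)\big)^{2/a}\,T(y).\tag{7}$$
Let $\gamma=(1-a)/(2-a)<1/2$. Comparing $x$ with $x(T(x)/t)^{1/(2-a)}$ in the first inequality of (7) shows that
$$g(t)\le xT(x)\Big(\frac t{T(x)}\Big)^\gamma\ \text{ if }t\ge T(x),\qquad g(t)\ge xT(x)\Big(\frac t{T(x)}\Big)^\gamma\ \text{ if }t<T(x).\tag{8}$$
Multiplying $\varphi$ by $L\ge1$ divides each $\varepsilon_i$ by at most $L^{1/a}$. Hence
$$H_\varphi\le H_{L\varphi}\le L^{1+2/a}H_\varphi.\tag{9}$$

Let $\sigma_{ij}$ be the first $t\ge1$ with $|S_i(t)-S_j(t)|\ge g(t)$. After that round, at most one of the two arms is alive. The following two-arm estimates are proved in the appendix.

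**Lemma 5.** *(a) Let $D_t$ be a random walk with $N(0,2)$ steps, and let $x>0$. Then*
$$\mathbb P\big(D_t\ge g(t)\text{ for some }1\le t<T(x)\big)\le Ce^{-\varphi(x)/8},$$
$$\mathbb P\big(D_t\ge xt\text{ for some }t\ge T(x)\big)\le e^{-\varphi(x)/4}.$$
*In particular, $S_j(t)-S_1(t)$ ever reaches $g(t)$ with probability at most $Ce^{-\varphi(\Delta_j)/8}$.*

*(b) Suppose $T\ge1$ everywhere. Then $(\mathbb E[\sigma_{ij}^8])^{1/8}\le CT(\varepsilon_1)$ for all $i\ne j$. If $\varphi(\Delta_i)\ge1$, then also $\mathbb E[\sigma_{1i}]\le CT(\Delta_i)$.*

We now split the arms. Let $\Lambda=128^{1/a}$, and let $m$ be the largest index with $\Delta_m\le\Lambda\varepsilon_m$. Arms $1,\dots,m$ are *near* and the others are *far*. A far arm satisfies
$$\varphi(\Delta_i)\ge128\log2i.\tag{10}$$
Write $T_m=T(\varepsilon_m)$ and
$$G=(m-1)T_m+\sum_{i>m}T(\Delta_i).$$
For $2\le i\le m$, inequality (7) gives
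$$\Lambda^{-2}T_m\le T\big(\max(\Delta_i,\varepsilon_i)\big)\le\big(1+\log_2(m/i)\big)^{2/a}T_m .$$
The last factor has bounded average over $i\le m$. Therefore
$$H_\varphi(\theta)\asymp n-1+G.\tag{11}$$

### 3.2 Analyzing the Rule in the Normal Case

**Lemma 6.** *If $T\ge1$ everywhere, then every far arm satisfies $\mathbb E[\tau_i]\le CT(\Delta_i)$.*

*Proof.* Let $E_i$ be the event that arm 1 is eliminated in a round $t$ that arm $i$ survives. Then
$$\tau_i\le\sigma_{1i}+I\{E_i\}\sum_{j<i}\sigma_{ij}.\tag{12}$$
On $E_i$ we have $S_i(t)>S_1(t)$, and $S_j(t)-S_1(t)\ge g(t)$ for some $j$. Apply Lemma 5(a) to the three possibilities $t\ge T(\Delta_i)$; $t<T(\Delta_i)$ with $j\le i$; and $j>i$. With (10), this gives
$$\mathbb P(E_i)\le e^{-\varphi(\Delta_i)/4}+Ci\,e^{-\varphi(\Delta_i)/8}+C\sum_{j>i}e^{-\varphi(\Delta_j)/8}\le Ci\,e^{-\varphi(\Delta_i)/16}.$$
By the Cauchy–Schwarz inequality, Lemma 5(b) and (7), the second term of (12) has mean at most
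$$Ci^{3/2}e^{-\varphi(\Delta_i)/32}\,\varphi(\Delta_i)^{2/a}\,T(\Delta_i).$$
By (10), $i^{3/2}\le e^{\varphi(\Delta_i)/64}$, so this is at most $CT(\Delta_i)$. Lemma 5(b) bounds the first term. ∎

Pairwise comparisons are too slow for the near arms. We instead show that many arms cannot stay in a narrow window for long.

**Lemma 7.** *If $T\ge1$ everywhere, then $\sum_{i=2}^m\mathbb E[\tau_i]\le C(m-1)T_m$.*

*Proof.* Assume $m\ge2$, and let $m_t$ be the number of near arms alive after round $t$. It suffices to bound $\mathbb E\sum_{t\ge0}m_tI\{m_t\ge2\}$ by $CmT_m$.

By Lemma 5(b) and (7),
$$\mathbb E\big[\max_{i<j\le m}\sigma_{ij}\big]\le Cm^{1/4}(\log2m)^{2/a}T_m .$$
This settles the lemma when $m$ is bounded. For every $m$, it also bounds the terms with $2\le m_t<\sqrt m$ by $CmT_m$. So assume that $m$ is large, and consider the terms with $m_t\ge\sqrt m$.

Permute the means of the near arms uniformly at random. This does not change the law of $(m_t)$. Two alive near arms have equal sample sizes. Swapping their means in the likelihood shows that the one with the larger sum has at least as large a posterior mean.

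Let $t_l=2^l\lceil T_m\rceil$. Fix $l\ge0$ and put
$$w=2\Lambda\,2^{\gamma l}\sqrt{T_m\log2m},\qquad\beta=\frac{\log2m}{8w}.$$
By (8), after each round $t\in[t_l,t_{l+1}]$ the alive sums lie in an interval of length $w$. The near means lie in an interval of length $\Lambda\varepsilon_m\le\Lambda\sqrt{\log2m}\le w/2$. With sums taken over the alive near arms, define
$$U_t=\frac1\beta\log\Big(\frac1{m_t}\sum_je^{\beta S_j(t)}\Big),\qquad V_t=\sum_j\big(U_t-S_j(t)\big),$$
and let $V_t=0$ if $m_t=0$. Then $0\le V_t\le m_tw$. Consider round $t+1$, where $t_l\le t<t_{l+1}$ and $m_t\ge\sqrt m$.

*Sampling.* First condition also on the permuted means $\theta_j$. Let $q_j\propto e^{\beta S_j(t)}$ and $q_j'\propto q_je^{\beta\theta_j}$ be probability vectors on the alive near arms. With independent standard Normal $\xi_j$, the increase in $\beta U$ is
$$\log\sum_jq_je^{\beta\theta_j}+\log\sum_jq_j'e^{\beta\xi_j}.$$
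The first term is at least $\beta\sum_jq_j\theta_j$. For the second, write $\xi=B(1)$ for a standard Brownian motion $B$, and let $q'_j(s)\propto q'_je^{\beta B_j(s)}$. By Itô's formula, its mean is
$$\frac{\beta^2}2\int_0^1\Big(1-\mathbb E\sum_jq_j'(s)^2\Big)ds .$$
Jensen's inequality gives $q_j'(s)\le q_j'\exp\big(\beta B_j(s)-\beta\sum_rq_r'B_r(s)\big)$. Therefore, for large $m$,
$$\mathbb E\sum_jq'_j(s)^2\le e^{4\beta^2}\max_jq_j'\le\frac{e^{4\beta^2+3\beta w/2}}{\sqrt m}\le\frac{(2m)^{1/4}}{\sqrt m}\le\frac12 .$$
So $U$ gains at least $\sum_jq_j\theta_j+\beta/4$ in mean.

Now average over the permutation, given the observations. The $q_j$ and the posterior means are similarly ordered. By Chebyshev's sum inequality, $m_t\sum_jq_j\theta_j-\sum_j\theta_j$ has nonnegative conditional mean. Hence sampling increases $V$ by at least $m_t\beta/4$ in conditional mean.

*Elimination.* The arms removed have the smallest sums, so removing them does not decrease $U$. Let $R$ be the range of the round's observations on the $m$ near arms. Each removed arm lowers $V$ by at most $w+R$, so the total decrease is at most
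$$2w(m_t-m_{t+1})+m_t(R-w)^+ .$$
A union bound over pairs gives $\mathbb E[(R-w)^+]\le m^2e^{-w^2/16}\le\beta/8$, because $w\ge256\sqrt{\log2m}$.

*Summation.* Let $M_l=\mathbb E[m_{t_l}I\{m_{t_l}\ge\sqrt m\}]$. Sum the two estimates from $t_l$ until $t_{l+1}$, or until $m_t<\sqrt m$ if that comes first. This gives
$$\frac\beta8\,\mathbb E\sum_{t=t_l}^{t_{l+1}-1}m_tI\{m_t\ge\sqrt m\}\le3wM_l .$$
Since $m_t$ is nonincreasing, the left side is at least $\beta t_lM_{l+1}/8$. Thus $M_{l+1}\le C2^{-(1-2\gamma)l}M_l$, with $M_0\le m$. The remaining terms therefore have total mean at most $mt_0+\sum_lt_lM_l\le CmT_m$. ∎

**Theorem 2.** *Let $\varphi$ be $a$-regular. There are $\kappa\in(0,1]$ and $c,C>0$, depending only on $a$, such that for all $n\ge2$ and $\theta\in\mathbb R^n$:*

1. *VT($\varphi$) belongs to $\mathcal C(\kappa\varphi)$;*
2. *its expected sample size is at most $CH_\varphi(\theta)$;*
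3. *$N^*_\varphi(\theta)\ge cH_\varphi(\theta)$.*

*Proof.* (1) Arm 1 is eliminated only if some arm $j$ is ahead of it at time $\sigma_{1j}$. This event is increasing in the path of $S_j-S_1$, and has probability $1/2$ at zero drift. By Lemma 5(a), its probability is at most $\min(1/2,Ce^{-\varphi(\Delta_j)/8})$, which is at most $e^{-\kappa\varphi(\Delta_j)}$ for small $\kappa$.

(2) Replace $\varphi(x)$ by $\hat\varphi(x)=\max(\varphi(x),x^2)$. This function is $a$-regular, replaces $T$ by $\max(T,1)$, and defines the same rule. If the replacement changes $\varepsilon_i$, then the new value is $\sqrt{\log2i}$, at which $T<1$. Hence $H_{\hat\varphi}\le2H_\varphi$, and we may assume $T\ge1$. Now combine (2), Lemmas 6 and 7, and (11).

(3) Let $L=10^{1/a}$ and $x_i=\max(\Delta_i,\varepsilon_m)$. Apply Lemma 1 with $u=\theta_1+Lx_i$. We have
$$\varphi(Lx_i+\Delta_j)\ge\tfrac12\varphi(Lx_i)+\tfrac12\varphi(\Delta_j)\ge5\varphi(x_i)+\tfrac12\varphi(\Delta_j).$$
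By (10), and since $\varphi(x_i)\ge\log2m$,
$$\sum_je^{-\varphi(u-\theta_j)}\le(m+1)e^{-5\varphi(x_i)}\le e^{-4\varphi(x_i)}.$$
Also $\mathrm{KL}(\theta_i,u)\le(L+1)^2x_i^2/2$. So Lemma 1 gives
$$\mathbb E_\theta[N_i]\ge\max\Big(\frac12,\ \frac{2T(x_i)}{(L+1)^2}\Big).$$
These bounds are nonincreasing in $i$, and $\sum_{i\ge2}T(x_i)\ge G/\Lambda^2$. The claim follows from (11). ∎

Combining Theorem 2 with (9) gives the following.

**Corollary 2.** *The single rule VT($\varphi/\kappa$) belongs to $\mathcal C(\varphi)$ and has expected sample size at most $CN^*_\varphi(\theta)$ on every instance. Moreover, a rule that is everywhere as accurate as VT($\varphi$), in the sense of Corollary 1, has on every instance at least $c$ times the expected sample size of VT($\varphi$). For the classical VT rule and for Paulson's procedure, these constants are universal.*

**Remark 2.** The condition $a>0$ cannot be dropped. For $n=2$ and $\varphi\equiv\log(1/\delta)$, the class defined by (1) consists of the $\delta$-correct rules. For small $\delta$, no single such rule is within a constant of the benchmark on all instances [14], [15].

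## 4. Examples and Comparisons

**Example 1.** Take $n$ Bernoulli arms with a common mean $p$, and suppose $\log n\le k$. Theorem 1 and (4) give
$$\mathbb E[N^{\rm VT}]\asymp\frac{nk^2}{p(1-p)\log n}.$$
Adding up the durations of two-arm games, as in the approximation of [1], gives $nk^2/(2p(1-p))$. So the crowd saves a factor of order $\log n$, and no rule in the class saves more.

**Example 2.** For Normal arms and $\varphi(x)=kx$, both the benchmark and VT's expected sample size are within universal constants of
$$\sum_{i=2}^n\Big(1+\frac{k^2}{k\Delta_i+\log2i}\Big).$$

The constants in our upper bounds are large, and we have not tried to reduce them. In the setting of Example 2, the true asymptotic loss is small. Here VT itself belongs to $\mathcal C(\varphi)$, because $e^{\Delta_j(S_j-S_1)}$ is again a martingale.

**Proposition 1.** *For Normal arms, $\varphi(x)=kx$ and any fixed $\theta$ with a unique best arm,*
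$$\limsup_{k\to\infty}\frac{\mathbb E_\theta[N^{\rm VT}]}{N^*_\varphi(\theta)}\le2 .$$
*No smaller constant is valid for all $n$ and $\theta$.*

*Proof.* By the strong law, almost surely for large $k$, arm 1 wins and each arm $i\ge2$ is eliminated after $(1+o(1))k/\Delta_i$ rounds. In (12), the variables $\sigma_{1i}/k$ have uniformly exponential tails, and the second term has mean $O(k^2e^{-k\Delta_2/2})$. Hence
$$\frac{\mathbb E_\theta[N^{\rm VT}]}k\to\frac2{\Delta_2}+\sum_{i\ge3}\frac1{\Delta_i}.$$

For any rule in $\mathcal C(\varphi)$, apply (3) with $E=\{J=1\}$, whose probability under $\theta$ tends to 1. Swapping $\theta_1$ and $\theta_2$ gives $\mathbb E_\theta[N_1+N_2]\ge(2-o(1))k/\Delta_2$. Raising $\theta_i$ to $\theta_1+\Delta_i$ gives $\mathbb E_\theta[N_i]\ge(1-o(1))k/(2\Delta_i)$. These bounds prove the inequality.

For sharpness, consider a rule that takes $r_i$ observations from arm $i$ in each round. Let $Y_i(t)$ be the sum of the first $t$ round averages of arm $i$, and put
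$$Z_{ij}(t)=\frac{2r_ir_j}{r_i+r_j}\big(Y_i(t)-Y_j(t)\big).$$
The rule stops and recommends $i$ as soon as $Z_{ij}\ge k$ for all $j\ne i$. Since $e^{(\theta_j-\theta_i)Z_{ij}}$ is a martingale with mean 1, the rule belongs to $\mathcal C(\varphi)$.

Take $\theta=(\Delta,0,\dots,0)$, $r_1=r=\lceil\sqrt n\rceil$, and $r_i=1$ otherwise. By the strong law and Normal tail bounds, the expected sample size divided by $k$ tends to $(n-1+r)(r+1)/(2r\Delta)$. For VT the limit is $n/\Delta$. The ratio tends to 2 as $n\to\infty$. ∎

## 5. Conclusion

Up to constants, the optimality of the sequential probability ratio test extends to any number of arms, and plain elimination attains it. Adaptive sampling cannot substantially reduce the sample size on even one instance without losing accuracy on some instance.

Our competitors must meet a guarantee on every instance. A rule that only has to reach an average confidence under one known prior has more freedom. That problem is studied in [19], [20], and we make no optimality claim for it. It would be interesting to know whether the factor 2 in Proposition 1 holds for every $k$ when observations are made in continuous time.

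## Appendix: Proofs

### Proof of Lemma 4

In this proof, write
$$\pi=\pi_A,\qquad\bar p=\mu(\lambda(A)),\qquad d=\lambda(A)-\theta_i,\qquad D=\bar p-p_i,\qquad v=p_i(1-p_i).$$
Thus $h_i(A)=k/D$ and $\pi_j=e^{4-k(\lambda(A)-\theta_j)}$. The *mass* of a set of arms is its $\pi$-measure. We must show that, within $O(k/D)$ rounds and with probability at least $1/32$, either $i$ or a mass of at least $1/32$ is eliminated. Since $\pi_i\le1/2$, this has happened if VT has stopped.

Put
$$L=10^6,\qquad\eta=\frac1{160L},\qquad B=\{j\in A:|p_j-p_i|\le\eta D\}.$$

**Case 1: $\pi(B)\le3/4$ or $kd\le32$.** For an alive arm $j\ne i$, consider the further time until $S_i-S_j$ leaves $(-k,k)$. By Wald's equation, its mean is at most $2k/|p_i-p_j|$.

Its mean is also at most $4k^2/v$. Indeed, the walk moves with probability at least $v$ in each round. Its squared distance from an endpoint toward which it does not drift therefore gains at least $v$ per round in mean.

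If $\pi(B)\le3/4$, use the first bound for the arms outside $B$. If $kd\le32$, then (4) gives $D\le v(e^d-1)=O(v/k)$, and we use the second bound for all $j\ne i$. Either way, there is a set $B'$ of mass at least $1/4$ whose games against $i$ have mean length $O(k/D)$.

After a sufficiently large constant multiple of $k/D$ rounds, each of these games is unfinished with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ the finished games carry half the mass of $B'$. Then either $i$ or a mass of at least $1/8$ has been eliminated.

In the remaining cases, $\pi(B)>3/4$ and $kd>32$.

**Case 2: $\bar p\le Lp_i$.** By (4), $D\le Lv\min(1,d)$. Hence every $p$ within $\eta D$ of $p_i$ has $p(1-p)\ge v/2$. For $j\in B$ this gives $|\theta_j-\theta_i|\le d/2$, and so $\pi_j\le e^{4-kd/2}$.

Let $\beta=\min(1,d)/4$. Run until $i$ is eliminated or the alive mass of $B$ falls below $1/2$. With sums over the alive arms of $B$, define
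$$U=\frac1\beta\log\frac{\sum_j\pi_je^{\beta S_j}}{\sum_j\pi_j},\qquad q_j=\frac{\pi_je^{\beta S_j}}{\sum_r\pi_re^{\beta S_r}},\qquad\tilde p=\sum_jq_jp_j .$$
At the start of each round, $q_j\le2\pi_je^{\beta k}\le2e^{-4}<1/20$.

Sampling increases $\beta U$ by $\log Y$, where $Y=\sum_jq_je^{\beta X_j}\ge1$ and the $X_j$ are the new observations. With $\tilde v=\tilde p(1-\tilde p)$, Taylor's formula and independence give
$$\log\mathbb E[Y]\ge\beta\tilde p+\frac{\beta^2\tilde v}{2e},\qquad\operatorname{Var}(Y)\le\frac{3\beta^2\tilde v}{20},\qquad\mathbb E[\log Y]\ge\log\mathbb E[Y]-\tfrac12\operatorname{Var}(Y).$$
So in each round, sampling increases $U-S_i$ in mean by at least
$$\tilde p-p_i+\frac{\beta\tilde v}{10}\ge-\eta D+\frac{\beta v}{20}\ge\eta D .$$
Eliminations remove the lowest counts and do not decrease $U$. Also $|U-S_i|\le k$, up to and including the last sampling step. By optional stopping, the mean number of rounds is at most $2k/(\eta D)$. At the end, either $i$ or a mass of at least $1/4$ has been eliminated. Markov's inequality completes this case.

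**Case 3: $\bar p>Lp_i$.** Here successes are rare for the arms of $B$, and progress comes from one arm with an exceptional streak. Let
$$\ell=\lceil300/\bar p\rceil,\qquad y_j=\ell p_j .$$
For $j\in B$ we have $p_j\le2\bar p/L$, so $y_j\le1/256$. Since $p_j/\bar p\ge e^{\theta_j-\lambda(A)}$, we also have $y_j^k\ge300^ke^{-4}\pi_j$.

Partition $B$ by the value of $r=\lfloor32ky_j\rfloor\le k/8$. There are at most $k$ classes, so those of mass at least $1/(4k)$ have total mass more than $1/2$. Fix one such class $Q$, with value $r$, and let $\nu$ be $\pi$ conditioned on $Q$. Let $x$ be a $\nu$-median of the current counts. The sets $Q^+$ and $Q^-$ of arms of $Q$ with count at least $x$ and at most $x$ each have $\nu$-measure at least $1/2$.

Call $j\in Q^+$ a *runner* if it has a success in each of the next $k+r$ blocks of $\ell$ observations. Since $y_j\ge r/(32k)$ and $r/k\le1/8$, we have $(y_j/2)^r\ge(r/64k)^r\ge e^{-k}$, with $0^0=1$. Thus $j$ is a runner with probability at least
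$$(y_j/2)^{k+r}\ge(150/e)^ke^{-4}\pi_j .$$
These probabilities sum over $Q^+$ to at least $(150/e)^ke^{-4}/(8k)\ge2$. By independence, a runner exists with probability at least $1-e^{-2}$.

Let the *gain* of an arm be its number of new successes, and let $\Gamma_t$ be the $\nu$-average gain after $t$ further rounds. This is a sum of i.i.d. nonnegative variables with mean less than $(r+1)/(32k\ell)$. Apply the maximal inequality to the reverse martingale $\Gamma_t/t$. With probability at least $3/4$,
$$\Gamma_t<\frac{(r+1)\,t}{8k\ell}\qquad\text{for all }t\ge1.\tag{13}$$

With probability more than $1/2$, a runner exists and (13) holds. Suppose this happens and VT does not stop within $2k\ell$ rounds. There are two possibilities.

- The runner is eliminated in a round $t\le(k+r)\ell$. Its count is then at least $x+\lfloor t/\ell\rfloor$, so every arm of $Q^-$ with gain at most $t/\ell$ has also been eliminated. By (13), the arms with a larger gain have $\nu$-measure less than $(r+1)/(8k)\le1/4$.
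- The runner survives round $t=(k+r)\ell$. Its count is then at least $x+k+r$, so every arm of $Q^-$ with gain at most $r$ has been eliminated. By (13), the arms with a larger gain have $\nu$-measure less than $t/(8k\ell)\le1/4$.

In both cases, at least a quarter of the mass of $Q$ is eliminated.

Let $X\in[0,1]$ be the mass eliminated within $2k\ell$ rounds, with $X=1$ if VT stops in that time. Summing over the classes gives $\mathbb E[X]\ge\frac12\cdot\frac12\cdot\frac14=\frac1{16}$. Hence $\mathbb P(X\ge1/32)\ge1/32$. Finally, $2k\ell\le602k/\bar p\le602k/D$. ∎

### Proof of Lemma 5

(a) For the first bound we may assume $\varphi(x)\ge1$. On the interval $2^{-l-1}T(x)\le t<2^{-l}T(x)$, inequality (8) gives $g(t)\ge xT(x)2^{-\gamma(l+1)}$. Use the maximal inequality $\mathbb P(\max_{t\le s}D_t\ge b)\le e^{-b^2/(4s)}$ on each such interval. The total is at most
$$\sum_{l\ge0}\exp\big(-\varphi(x)\,2^{(1-2\gamma)l}/8\big)\le Ce^{-\varphi(x)/8}.$$

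For the second bound, $\exp(xD_t/2-x^2t/4)$ is a martingale with mean 1. On the event in question it reaches $e^{\varphi(x)/4}$.

The last assertion follows by taking $x=\Delta_j$ and $D_t=S_j(t)-S_1(t)+\Delta_jt$. It is trivial when $\Delta_j=0$.

(b) Let $s=T(\varepsilon_1)\ge1$ and $u\ge1$. Since $\varphi(\varepsilon_1)\le1$, inequality (8) gives $g(t)^2\le b:=\lceil s(2u)^{2\gamma}\rceil$ for $t\in[us,2us]$. Inspect $S_i-S_j$ at the multiples of $b$ in this interval. Given the path up to $b$ rounds earlier, it is Normal with variance $2b$. So it lies in $[-\sqrt b,\sqrt b]$ with conditional probability at most $1/\sqrt\pi$, whatever the drift. Therefore
$$\mathbb P(\sigma_{ij}>2us)\le\pi^{-\lfloor us/b\rfloor/2}\le C\exp(-cu^{1-2\gamma}),$$
which gives the moment bound.

Finally, for $t\ge4T(\Delta_i)\ge T(\Delta_i/2)$ we have $g(t)\le t\Delta_i/2$, so $\mathbb P(\sigma_{1i}>t)\le e^{-t\Delta_i^2/16}$. Summing over $t$ gives
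$$\mathbb E[\sigma_{1i}]\le4T(\Delta_i)+1+16/\Delta_i^2\le21\,T(\Delta_i).\qquad∎$$
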